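\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\rev}{\operatorname{rev}}

\title{The Rotation Cost of Noncommutative Prefix Scans\\ Beyond Bit-Reversed Layouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bkakria, Mbodj, Omar, and Yaich showed that an ordered prefix scan of $n=2^m$ packed slots takes exactly $m$ cyclic rotations in bit-reversed order, as it does in natural order. We ask what other layouts cost. We work in their model, where a slot holds one monoid element and the operations are slotwise composition, public selection, and rotation.

For every layout that permutes the $m$ index bits, we determine the number of rotations beyond $m$, up to a constant factor and an additive constant. Let $w$ be the least number of segments into which the physical bit positions can be cut so that, within each segment, logical significance either rises in unit steps or falls. The optimum lies between $m+2^{-28}w-2$ and $m+2w$. Hence a family of such layouts admits $(1+o(1))m$ rotations if and only if $w=o(m)$. This holds for tensor transpositions of bounded rank. It fails for radix-$4$ digit reversal, for Morton order, and for almost all bit permutations.

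For arbitrary placements of $\ell\ge(m+1)^3$ items, almost every layout needs $m+\log_2\ell-O(\log m)$ rotations. If $\ell\le2^{-3\sqrt m}n$, every layout can be scanned with $m+\log_2\ell+O(\sqrt m)$ rotations. The constructions work over every monoid, and the lower bounds hold already for the three-element carry monoid.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Layouts and rotations.}
In packed homomorphic encryption such as CKKS~\cite{CKKS17}, values pass between slots through cyclic rotations, and each rotation costs a key switch. Data reaches a subroutine in whatever order earlier transforms left it. One would like to know, from a description of that order, how many rotations the subroutine will need.

Bkakria, Mbodj, Omar, and Yaich~\cite{BMOY26} answered this for ordered prefix scans in bit-reversed order. Their application is carry propagation in encrypted radix arithmetic~\cite{CPL26}. They gave a scan of $n=2^m$ slots with $m$ rotations. This is optimal because $R$ rotations connect an output to at most $2^R$ inputs. They proposed other hierarchical layouts as a direction for further work.

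Counting dependencies gives the same bound $m$ for every full layout. It therefore leaves open whether the layout affects the leading term at all. We show that it does, and we identify the bit-permutation layouts for which it does not.

\paragraph{Main theorem.}
A permutation $\sigma$ of $\{0,\dots,m-1\}$ defines the layout that stores the item with index $i=\sum_d i_d2^d$ in slot
\[
L_\sigma(i)=\sum_d i_d\,2^{\sigma(d)}.
\]
We call $d$ a \emph{level} and $\sigma(d)$ its \emph{position}. Read an interval of positions from low to high. It is an \emph{ascending segment} if each level is exactly one more than the previous one. It is a \emph{descending segment} if each level is smaller than the previous one. Let $w(\sigma)$ be the least number of segments that partition the positions. Natural order and bit reversal both have $w=1$.

Let $R^\star(L)$ be the least number of rotations in a packed circuit that computes all prefixes, over every monoid, with inputs and outputs in layout $L$. The model is that of~\cite{BMOY26} and is recalled in Section~\ref{sec:model}. Logarithms are binary.

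\begin{theorem}[Bit-permutation layouts]\label{thm:main}
For every $m\ge2$ and every $\sigma$,
\[
m+2^{-28}\,w(\sigma)-2\;\le\;R^\star(L_\sigma)\;\le\;m+2\,w(\sigma).
\]
The lower bound holds for every packed circuit that is correct over the carry monoid.
\end{theorem}

For a family of bit-permutation layouts, the cost is thus $m+O(1)$ exactly when $w=O(1)$, and $m+o(m)$ exactly when $w=o(m)$. Table~\ref{tab:examples} lists examples. Radix-$2$ digit reversal is free, while radix-$4$ digit reversal has a linear overhead, although the aligned blocks of length $4^k$ occupy the same cosets in both layouts.

\begin{table}[t]
\centering
\caption{Consequences of Theorem~\ref{thm:main}. All tensor dimensions are powers of two.}\label{tab:examples}
\begin{tabular}{lcc}
\toprule
Layout & $w$ & $R^\star-m$\\
\midrule
Tensor with $k$ axes, stored and scanned in any two axis orders & $\le k$ & $\le2k$\\
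Radix-$2^k$ digit reversal, for fixed $k\ge2$ dividing $m$ & $m/k$ & $\Theta(m)$\\
Square matrix stored in Morton order and scanned by rows & $\ge m/2$ & $\Theta(m)$\\
Almost every $\sigma$ & $>m/11$ & $\Theta(m)$\\
\bottomrule
\end{tabular}
\end{table}

For the last row, note that $\sigma$ is determined by its cuts, the types of its segments, and the segment of each level. So at most $(4m/11)^m=o(m!)$ permutations have $w\le m/11$.

\paragraph{Arbitrary layouts.}
The second result allows any injective placement of $\ell$ items in the $n$ slots. Below a slowly decreasing occupancy, it gives the exact leading terms.

\begin{theorem}[Arbitrary layouts]\label{thm:generic}
Let $m$ be sufficiently large and let $(m+1)^3\le\ell\le n$.
\begin{enumerate}
\item[(a)] For all but a fraction $1/n$ of the layouts of $\ell$ items, every packed circuit that is correct over the carry monoid uses at least $m+\log\ell-3\log(m+1)$ rotations.
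\item[(b)] If $\ell\le2^{-3\sqrt m}n$, then $R^\star(L)\le m+\log\ell+O(\sqrt m)$ for every layout $L$ of $\ell$ items.
\end{enumerate}
\end{theorem}

At $\ell=\lfloor2^{-3\sqrt m}n\rfloor$, both the worst layout and a typical layout cost $2m\pm O(\sqrt m)$ rotations. This is asymptotically twice the cost of the contiguous layout.

\paragraph{Comparison with the closest work.}
To our knowledge, the only earlier lower bound for scans with unrestricted rotation keys in this model is the dependency count of~\cite{BMOY26}. That paper also proves a quadratic bound, but for one fixed circuit topology. Our lower bounds apply to all circuits in the model. The previous general upper bound converts to natural order and back. Each Bene\v{s} conversion uses about $4m$ rotations~\cite{GHS12,MFG24}, which gives about $9m$ in total. Both of our constructions use the replicated aggregates of~\cite{BMOY26} as a component.

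\paragraph{Scope and limitations.}
The lower bounds concern circuits that treat slot contents as monoid elements. They do not cover encodings that put several elements in one slot, or arithmetic on representations. They make no claim about commutative scans. The constant $2^{-28}$ is not optimized, and the lower bound of Theorem~\ref{thm:main} is informative only asymptotically. Its upper bound is explicit for every $m$. For completely full arbitrary layouts, the worst-case leading constant remains between $2$ and $9$. We count rotations only, and not keys, compositions, or modulus levels.

\paragraph{Organization.}
Section~\ref{sec:overview} outlines the arguments, and Section~\ref{sec:model} gives the model and a structural description of all correct circuits. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two halves of Theorem~\ref{thm:main}. Section~\ref{sec:generic} proves Theorem~\ref{thm:generic}. Related work and open questions follow.

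\section{Technical Overview}\label{sec:overview}

\subsection{Why radix four differs from radix two}
Place $x_0,\dots,x_3$ in natural order on a cycle of four slots, and try to give every slot the total product using the offsets $1$ and $2$. After the first rotation, slot $0$ holds $x_3$ and $x_0$. It must forward both in one monoid element. This is useless to the receiver, because $x_1$ and $x_2$ belong between them.

Radix-$4$ digit reversal repeats this situation $m/2$ times. The difficulty is to show that the losses add up. A circuit may use unrelated offsets, leave slots idle, or try to repair many digits with one rotation.

\subsection{Comparing two outputs}
For a fixed output, each input has a \emph{code}: the set of rotations that carry it there. The codes form a tree whose subtrees are logical intervals. With $m+r$ rotations, a typical output uses about a fraction $2^{-r}$ of all codes. Two outputs therefore share many codes. On shared codes, the physical translation from one output to the other must map the intervals of the first tree to intervals of the second.

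We choose $\Omega(w)$ disjoint windows of levels and prove a dichotomy in each. Either the tree is unbalanced in the window, which wastes codes, or it contains an interval that some local translation tears apart, which destroys shared codes. Each alternative loses a constant factor. H\"older's inequality multiplies these losses and gives $r=\Omega(w)$.

\subsection{The constructions}
On an ascending segment, we compute prefixes in the odd slots and suffixes in the even slots. The suffixes are stored in a moving frame, so that both computations use the same rotations. On a descending segment, we run the replicated scan and give up half of the slots as a margin for borrows. Those slots are served at the end.

For arbitrary layouts, the replicated scan works with any offsets of the right $2$-adic valuations. We choose them at random. The same rotations then compute the aggregates and deliver them to the output slots with low congestion.

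\section{Model and Preliminaries}\label{sec:model}

\subsection{Packed circuits}
Let $(\mathcal M,\diamond,e)$ be a monoid. A \emph{packed circuit}~\cite{BMOY26} is an acyclic, data-independent circuit on vectors in $\mathcal M^{\Z_n}$. It may use public constants, copying, public slotwise selection, slotwise composition, and rotations $\rho_\delta(V)[p]=V[p-\delta]$. Only rotations are counted. Between rotations, each slot may therefore form any product of values it has seen. In each rotation, it sends one element.

A \emph{layout} is an injection $L:\{0,\dots,\ell-1\}\to\Z_n$, and it is \emph{full} if $\ell=n$. Slot $L(i)$ starts with $x_i$, and unused slots start with $e$. Slot $L(j)$ must end with $x_0\diamond\dots\diamond x_j$. An exclusive prefix gives the inclusive one without rotations. We prove lower bounds for inclusive scans and construct exclusive scans, so both theorems hold for both versions.

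The \emph{carry monoid} is $\{\mathsf K,\mathsf P,\mathsf G\}$. A product equals its last factor different from $\mathsf P$, or $\mathsf P$ if there is none. It embeds in the affine maps of a field under composition, so the lower bounds also apply to scans of affine recurrences.

For a bit-permutation layout, an \emph{aligned block of level $d$} is a set of indices $\{k2^d,\dots,(k+1)2^d-1\}$. We use the same term for other layouts. Its \emph{aggregate} is the ordered product of its items.

\subsection{Codes and interval trees}
Number the rotations $1,\dots,R$ in topological order, with offsets $\delta_1,\dots,\delta_R$. An \emph{address} is a set $J\subseteq\{1,\dots,R\}$. Put $\delta(J)=\sum_{t\in J}\delta_t$. Put $t(J)=\min J$, with $t(\emptyset)=R+1$. The \emph{children} of $J$ are the addresses $J\cup\{t\}$ with $t<t(J)$. This makes the addresses a tree with root $\emptyset$.

\begin{lemma}[Interval tree]\label{lem:tree}
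Suppose the circuit is correct over the carry monoid. For every output slot $q=L(j)$ there is an injection $c_q$ from $\{0,\dots,j\}$ to the addresses such that $L(i)=q-\delta(c_q(i))$ and every set
\[
I_q(J)=\{i: c_q(i)\text{ is $J$ or a descendant of $J$}\}
\]
is a possibly empty interval of integers.
\end{lemma}

\begin{proof}
Let $Y_t[p]$ be the output of rotation $t$ at slot $p$. The output at $q$ is a word in constants, the input at $q$, and the symbols $Y_t[q]$. Each $Y_t[p]$ is a word in constants, the input at $p-\delta_t$, and the symbols $Y_{t'}[p-\delta_t]$ with $t'<t$. Substitute recursively to obtain a word in inputs and constants.

Setting all inputs to $\mathsf P$ shows that all constants in this word equal $\mathsf P$. Setting one input to $\mathsf G$ and the rest to $\mathsf P$ shows that exactly $x_0,\dots,x_j$ occur. For $i<i'\le j$, set $x_i=\mathsf G$, $x_{i'}=\mathsf K$, and the rest to $\mathsf P$. This shows that the last occurrence of $x_i$ precedes that of $x_{i'}$. Mark the last occurrence of each input. The marked letters spell $x_0\cdots x_j$.

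Give each substituted symbol the address consisting of its own rotation and the rotations enclosing it. Let $c_q(i)$ be the set of rotations enclosing the marked $x_i$. Then $L(i)=q-\delta(c_q(i))$, so $c_q$ is injective. Symbols with the same address expand to identical, disjoint factors, and only the last of these can contain marked letters. Hence $I_q(J)$ is the set of marked letters in one factor, which is an interval.\qed
\end{proof}

We call $c_q(i)$ the \emph{code} of $i$. A nonempty $I_q(J)$ is partitioned into its \emph{parts}. These are the nonempty intervals of its children, together with the singleton $\{i\}$ if $c_q(i)=J$ for some $i$.

\section{Lower Bounds for Bit-Permutation Layouts}\label{sec:lower}

Fix a circuit that is correct over the carry monoid in the layout $L=L_\sigma$, and write $R=m+r$.

\subsection{Shared codes}
Fix an output $q=L(j)$. The \emph{shift} of a pair of indices $(i,\tilde\imath)$ is $z=L(\tilde\imath)-L(i)\in\Z_n$. Call the pair \emph{good} if $c_q(i)$ and $c_{q+z}(\tilde\imath)$ are both defined and are equal. Let $\mathcal G$ be the set of good pairs.

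\begin{lemma}[Shared codes]\label{lem:shared}
\begin{enumerate}
\item[(a)] For some $q$, we have $|\mathcal G|\ge2^{-r-2}n^2$.
\item[(b)] Let $(i_k,\tilde\imath_k)$, $k=1,2,3$, be good pairs with the same shift. If $i_1,i_2\in I_q(J)$ and $i_3\notin I_q(J)$, then $\tilde\imath_3$ does not lie between $\tilde\imath_1$ and $\tilde\imath_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega_q$ be the image of $c_q$. Then $\sum_q|\Omega_q|\ge n^2/2$. Cauchy--Schwarz over the $2^R$ addresses gives
\[
\sum_{q,\tilde q}|\Omega_q\cap\Omega_{\tilde q}|\ge\frac{n^4}{4\cdot2^R}=2^{-r-2}n^3.
\]
For fixed $q$, the sum over $\tilde q$ equals $|\mathcal G|$. This proves (a). In (b), equality of codes puts $\tilde\imath_1$ and $\tilde\imath_2$ in the interval $I_{q+z}(J)$ and puts $\tilde\imath_3$ outside it.\qed
\end{proof}

For the rest of the section, $q=L(j)$ is an output satisfying (a).

\subsection{A first application: Morton order}
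Shared codes alone give a moderate constant for one standard layout. This subsection is not needed later.

\begin{proposition}\label{prop:morton}
Let $m=2k$, with $\sigma(d)=2d$ and $\sigma(k+d)=2d+1$ for $d<k$. Then $R\ge1.10\,m-O(\log m)$.
\end{proposition}

\begin{proof}
Call the aligned blocks of level $k$ \emph{rows}, and fix a shift $z$. An address $J$ is \emph{split} if $I_q(J)$ or $I_{q+z}(J)$ meets two rows. Each of the $2^k-1$ row boundaries is crossed by at most $R+1$ addresses in each tree. A shared code is either split or lies at or below a highest unsplit address. In the second case that address determines both rows of the pair. The good pairs with shift $z$ therefore occupy at most $2(R+1)^22^k$ pairs of rows. So $\mathcal G$ occupies at most $2(R+1)^28^k$ triples (shift, row, row).

A triple determines $\varepsilon=(\tilde\imath_d-i_d)_{d<k}\in\{-1,0,1\}^k$, because the sums $\sum_d\varepsilon_d4^d$ are distinct modulo $4^k$. It contains $2^{|\{d:\varepsilon_d=0\}|}$ pairs of indices. The squares of these sizes, summed over all triples, give $4^k6^k$. By Cauchy--Schwarz,
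\[
2^{-2r-4}\,256^k\le|\mathcal G|^2\le2(R+1)^2\,192^k.
\]
Thus $r\ge\frac m4\log\frac43-\log(R+1)-3$, and $\frac14\log\frac43>0.10$.\qed
\end{proof}

\subsection{Critical levels and their windows}
Let $s(d)$ be the level stored at position $\sigma(d)+1$, with $s(d)=-1$ if $\sigma(d)=m-1$. A level $d$ is \emph{critical} if it has one of the five types in Table~\ref{tab:types}. The table assigns it a level $\lambda$ and at most one extra level. An extra level equal to $-1$ is omitted. If $7\le\lambda\le m-1$, the \emph{window} of $d$ is
\[
N=\{\lambda-7,\dots,\lambda\}\cup\{\text{extra level}\}.
\]
Note that $|N|\le9$ and $\max N=\lambda$.

\begin{table}[t]
\centering
\caption{Critical levels. The last column is derived in Lemma~\ref{lem:obstruction}.}\label{tab:types}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{clccl}
\toprule
Type & Condition & $\lambda$ & Extra & Orders\\
\midrule
0 & $s(d)\ge d+3$ & $s(d)$ & $d$ & \\
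1 & $s(d)=d+1$, $s(d+1)<d$ & $d+3$ & $s(d+1)$ & 30127456, 23016745, 12305674\\
2 & $s(d)=d+2$, $s(d+1)<d$ & $d+3$ & $s(d+1)$ & 0213, 4657, 23016745\\
3 & $s(d)=d+2$, $s(d+1)=d$ & $d+3$ & & 0213, 4657, 2013645, 2314675\\
4 & $s(d)=d+2$, $s(d+1)=d+3$ & $d+3$ & & 0213, 4657, 01452367\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Disjoint windows]\label{lem:windows}
There are $u\ge(w(\sigma)-41)/256$ critical levels with pairwise disjoint windows.
\end{lemma}

\begin{proof}
Call $d$ a \emph{defect} if $s(d)\ge d+2$ or $d$ has type 1. Let $v$ be the number of defects. Cut the positions above $\sigma(d)$ whenever $s(d)\ge d+2$. Also cut at both ends of every maximal ascending segment with at least two positions. All remaining pieces are segments.

Consider such a maximal segment, with top levels $d$ and $d+1$. Either $d$ has type 1, or $s(d+1)\ge d+3$ and its upper cut has already been made. Each defect thus accounts for at most two cuts, and $w\le2v+1$.

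A defect $d$ that is not critical has $s(d)=d+2$ and $s(d+1)\ge d+4$, so $d+1$ has type 0. There are therefore at least $v/2\ge(w-1)/4$ critical levels.

Since $s$ is injective, each value of $\lambda$ belongs to at most two critical levels, and so does each extra level. At most eight critical levels have $\lambda<7$, and at most two have $\lambda\ge m$. A given window meets at most $30+18+16=64$ windows, including itself. The three terms count overlapping ranges $\{\lambda-7,\dots,\lambda\}$, other extra levels lying in this window, and other ranges containing this extra level. Greedy selection gives $u\ge((w-1)/4-10)/64$.\qed
\end{proof}

\subsection{Exposed blocks contain obstructions}
Fix a critical level with window $N$ and top level $\lambda$. A \emph{block} now means an aligned block $\mathcal B$ of level $\lambda$. Its $128$ \emph{cells} are its aligned blocks of level $\lambda-7$. Call $\mathcal B$ \emph{exposed} if some interval $I_q(J)$ contains at least $19$ and at most $61$ of its cells.

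A \emph{pattern} is an integer $\alpha$ whose nonzero bits lie at levels in $N$. Its \emph{height} is $\hgt(\alpha)=\lfloor\alpha/2^{\lambda-7}\rfloor$. If $\alpha_\lambda$ equals the common bit $\lambda$ of the indices in $\mathcal B$, then bits $\lambda-7,\dots,\lambda-1$ of $\alpha$ \emph{name} a cell of $\mathcal B$.

An \emph{obstruction} for $\mathcal B$ is a set of three pattern pairs $(\alpha^k,\tilde\alpha^k)$, $k=1,2,3$, with the following properties.
\begin{enumerate}
\item[(O1)] The three differences $L(\tilde\alpha^k)-L(\alpha^k)$ are equal in $\Z_n$.
\item[(O2)] The $\alpha^k$ name cells of $\mathcal B$. Some $I_q(J)$ contains the cells of $\alpha^1$ and $\alpha^2$ and is disjoint from the cell of $\alpha^3$.
\item[(O3)] $\hgt(\tilde\alpha^3)$ lies strictly between $\hgt(\tilde\alpha^1)$ and $\hgt(\tilde\alpha^2)$.
\end{enumerate}

\begin{lemma}[Local obstruction]\label{lem:obstruction}
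Every exposed block has an obstruction.
\end{lemma}

\begin{proof}
Let $I=I_q(J)$ contain exactly $\gamma\in[19,61]$ cells of $\mathcal B$. It meets at most two further cells. A \emph{move} is a map $\alpha\mapsto\tilde\alpha$ on some patterns naming cells of $\mathcal B$ for which $L(\tilde\alpha)-L(\alpha)$ is constant. Bits not mentioned in a move are unchanged.

Suppose level $b$ lies directly above level $a$ physically, that is, $s(a)=b$. The \emph{carry move} from $a$ to $b$ sets
\[
\tilde\alpha_a=1-\alpha_a,\qquad\tilde\alpha_b=\alpha_a.
\]
Its difference is $(1-2\alpha_b)2^{\sigma(a)}$, which is constant on patterns with the same $\alpha_b$.

\emph{Type 0.} Use the carry move from $d$ to $\lambda$. After the move, all patterns with $\alpha_d=0$ have smaller height than all patterns with $\alpha_d=1$. Within each of these two classes, the order of cells is preserved.

Since $d\le\lambda-3$, any $17$ consecutive cells are named by patterns of both classes. Choose $\alpha^1$ with $\alpha^1_d=0$ and $\alpha^2$ with $\alpha^2_d=1$, both naming cells inside $I$. At least $33$ cells on one side of $I$ are disjoint from it. Let $\alpha^3$ name one of them, with $\alpha^3_d=0$ if they are on the right and $\alpha^3_d=1$ if they are on the left. Then (O1)--(O3) hold.

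\emph{Types 1--4.} Number the cells $0,\dots,127$. At least $\min(16,\gamma-16,64-\gamma)\ge3$ residue classes modulo $16$ have two or three cells inside $I$. Choose such a class containing no partially covered cell. Name its eight cells by patterns that agree outside the levels $d,d+1,d+2$. Write $x,y,x'$ for these three bits, and label each pattern by $x+2y+4x'\in\{0,\dots,7\}$. The labels of the cells inside $I$ form a set $T$ of two or three consecutive integers. The other cells are disjoint from $I$.

For each move below, we list the labels in its domain by increasing height after the move. All these heights are distinct.
\begin{itemize}
\item In types 2, 3, and 4, use the carry move from $d$ to $d+2$ on the patterns with a fixed $x'$. The orders are $0213$ and $4657$.
\item In type 1, the levels $d,d+1,s(d+1)$ occupy consecutive positions. Add $1$, $2$, or $3$ to $x+2y$, and write the three bits of the sum to these levels. The orders are $30127456$, $23016745$, and $12305674$.
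\item In type 2, add $1$ to $y$, and write the two bits of the sum to the levels $d+1$ and $s(d+1)$. The order is $23016745$.
\item In type 3, the levels $d+1,d,d+2$ occupy consecutive positions. Add $1$ or $-1$ to $y+2x+4x'$, omitting the one pattern that overflows. The orders are $2013645$ and $2314675$.
\item In type 4, use the carry move from $d+1$ to $\lambda$. The order is $01452367$.
\end{itemize}
In types 1 and 2, the overwritten bit at level $s(d+1)<d$ is the same in all eight patterns, so the difference is constant. If $s(d+1)=-1$, the last bit of the sum has weight $2^m=0$ in $\Z_n$ and is dropped.

Say that an order \emph{breaks} $T$ if it lists a label outside $T$ between two labels of $T$. There are thirteen possible sets $T$.
\begin{itemize}
\item Each of $\{0,1\},\{2,3\},\{4,5\},\{6,7\}$ is broken by one of $0213$ and $4657$. Each is also broken by one of $30127456$ and $12305674$.
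\item The other nine sets are $\{1,2\},\{3,4\},\{5,6\}$ and the six triples. All nine are broken by $23016745$, and all nine by $01452367$. The order $2013645$ breaks all except $\{0,1,2\}$ and $\{4,5,6\}$, and $2314675$ breaks those two.
\end{itemize}
In every type, some available order therefore breaks $T$. The three labels involved give an obstruction.\qed
\end{proof}

\subsection{Unexposed blocks waste codes}
Define a probability measure $\mu$ on $\{0,\dots,j\}$ by passing mass down the interval tree, starting with mass $1$ at the root. Order the $k$ parts of $I_q(J)$ by decreasing $t(\cdot)$, with the singleton last. Give them the fractions
\begin{equation}\label{eq:fractions}
2^{-1},\,2^{-2},\,\dots,\,2^{-(k-1)},\,2^{-(k-1)}
\end{equation}
of its mass. A sole part receives all of it.

If the $a$-th part belongs to a child $J'$, then $t(J')\le t(J)-a$. By induction, every nonempty $I_q(J)$ has mass at least $2^{t(J)-R-1}$. The singleton is preceded by at most $t(J)-1$ parts. Hence
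\begin{equation}\label{eq:mu}
\mu(i)\ge2^{-R}\qquad(0\le i\le j).
\end{equation}
Put $\mu(i)=0$ for $i>j$, and set $\eta=2^{-18}$.

\begin{lemma}[Imbalance]\label{lem:imbalance}
If a block $\mathcal B$ is not exposed, then
\[
\sum_{C\text{ a cell of }\mathcal B}\sqrt{\mu(C)\,|C|}\;\le\;(1-\eta)\sqrt{\mu(\mathcal B)\,|\mathcal B|}.
\]
\end{lemma}

\begin{proof}
Suppose the inequality fails. Then $\mu(\mathcal B)>0$. Rescale $\mu$ so that $\mathcal B$ has mass $128$. Two probability vectors $P,Q$ with $\sum_C\sqrt{P_CQ_C}=A$ have total variation distance at most $\sqrt{1-A^2}$, by Cauchy--Schwarz. So the mass of any $a$ cells differs from $a$ by at most $128\sqrt{2\eta}<0.4$.

In particular, every cell has positive mass, and the root interval contains at least $127$ cells. Choose a deepest $J$ such that $I_q(J)$ contains at least $62$ cells. Since $\mathcal B$ is not exposed, each part of $I_q(J)$ contains at most $18$ cells. Each part therefore meets at most $20$ cells and has mass at most $20.4$ inside $\mathcal B$.

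Any subfamily of the fractions in~\eqref{eq:fractions} sums to at most twice its largest member. The parts contained in $\mathcal B$ thus have total mass at most $40.8$. Every other part meeting $\mathcal B$ crosses one of its two ends, and each end is crossed by at most one part.

If both ends are crossed, then $I_q(J)\supseteq\mathcal B$, and we obtain $128\le81.6$. Otherwise the mass of $I_q(J)\cap\mathcal B$ is at most $61.2$, although this set contains $62$ cells and so has mass at least $61.6$. Both cases are impossible.\qed
\end{proof}

\subsection{Multiplying the losses}
Take the disjoint windows $N_1,\dots,N_u$ from Lemma~\ref{lem:windows}, ordered so that $\lambda_1<\dots<\lambda_u$. For $a'<a$, every level of $N_{a'}$ is below $\lambda_a-7$. Fix one obstruction for every exposed block of every window.

Let $(i,\tilde\imath)$ be a uniformly random pair of indices. Write it as $(\omega,\xi_1,\dots,\xi_u)$, where $\xi_a$ is the pair of patterns on $N_a$ and $\omega$ lists all other bits of both indices. Define two indicators for each window.
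\begin{itemize}
\item $X_a=1$ if the aligned block of level $\lambda_a$ containing $i$ is exposed.
\item $H_a=1$ if, in addition, $\xi_a$ belongs to the obstruction of that block.
\end{itemize}
Both depend only on $\omega,\xi_a,\dots,\xi_u$. Put $X=\sum_aX_a$ and $H=\sum_aH_a$.

\begin{lemma}[Three moment bounds]\label{lem:moments}
\begin{align}
\E\bigl[\one_{\mathcal G}\,(3/2)^H\bigr]&\le1,\label{eq:m1}\\
\E\bigl[(2/3)^H(1-\eta)^{-X}\bigr]&\le1,\label{eq:m2}\\
\E\bigl[\one_{i\le j}\,(1-\eta)^{X-u}\bigr]&\le2^{r/2}.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Proof of~\eqref{eq:m1}.} Fix $\omega$. For each $a$, fix the difference $L(\tilde\alpha)-L(\alpha)$ of $\xi_a=(\alpha,\tilde\alpha)$, and let $A_a$ be the set of pattern pairs with that difference. Since $L$ is additive over disjoint sets of bits, all pairs in $\{\omega\}\times\prod_aA_a$ have the same shift. These product sets partition all pairs. It suffices to prove, for each $a$ and each choice of $\xi_{a+1},\dots,\xi_u$, that
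\[
\sum_{\xi_1\in A_1,\dots,\xi_a\in A_a}\one_{\mathcal G}\,(3/2)^{H_1+\dots+H_a}\le|A_1|\cdots|A_a|.
\]
We use induction on $a$. The case $a=0$ is trivial.

The fixed bits leave two possible blocks for $i$, one for each value of bit $\lambda_a$. Their obstructions, when present, are disjoint. By (O1), each is contained in $A_a$ or disjoint from it.

Suppose all three members of such an obstruction could be completed to good pairs by choosing $\xi_1,\dots,\xi_{a-1}$. The three good pairs would have the same shift and the same bits above level $\lambda_a$. The completions affect only levels below $\lambda_a-7$. Then (O2) and (O3) would contradict Lemma~\ref{lem:shared}(b).

So at most two members of each obstruction contribute, and their total weight is at most $2\cdot\frac32=3$. Every other element of $A_a$ has weight $1$. The contributing values of $\xi_a$ thus have total weight at most $|A_a|$, which completes the induction.

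\emph{Proof of~\eqref{eq:m2}.} Condition on $\omega$, on $\xi_{a+1},\dots,\xi_u$, and on bit $\lambda_a$ of $i$. This determines the block and $X_a$. It leaves $\xi_a$ uniform on at most $2^{17}$ values. If $X_a=1$, three of these values have $H_a=1$. Hence the conditional expectation of $(2/3)^{H_a}$ is at most $(1-\eta)^{X_a}$. Integrate out $\xi_1,\dots,\xi_u$ in this order.

\emph{Proof of~\eqref{eq:m3}.} For every aligned block $C$ of level $\lambda_a$, we claim that
\[
\sum_{i\in C}\sqrt{\mu(i)}\,\prod_{a'\le a}(1-\eta)^{X_{a'}(i)-1}\le\sqrt{\mu(C)\,|C|}.
\]
Induction on $a$ and Cauchy--Schwarz give the corresponding bound for each cell of $C$, with the product restricted to $a'<a$. Sum over the cells. Use Cauchy--Schwarz if $C$ is exposed, and Lemma~\ref{lem:imbalance} if it is not. This proves the claim.

A final application of Cauchy--Schwarz gives $\sum_i\sqrt{\mu(i)}\,(1-\eta)^{X-u}\le\sqrt n$. Now apply~\eqref{eq:mu} and divide by $n$.\qed
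\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:main}]
Every good pair has $i\le j$. The product of the three random variables in Lemma~\ref{lem:moments} is therefore $\one_{\mathcal G}(1-\eta)^{-u}$. H\"older's inequality with exponents $3,3,3$ gives
\[
\Pr[\mathcal G]^3\,(1-\eta)^{-u}\le2^{r/2}.
\]
By Lemma~\ref{lem:shared}(a), $\Pr[\mathcal G]\ge2^{-r-2}$. Hence $\frac72r+6\ge-u\log(1-\eta)\ge\eta u$. Lemma~\ref{lem:windows} now yields
\[
r\ge2^{-20}u-\tfrac{12}7\ge2^{-28}(w-41)-\tfrac{12}7\ge2^{-28}w-2.
\]
\qed
\end{proof}

\section{A Scan with Two Extra Rotations per Segment}\label{sec:upper}

The \emph{field} of a slot in a segment is the integer formed by its address bits in that segment. A \emph{row} of a segment is a maximal set of slots that differ only in that field. We treat one-position segments as descending.

\subsection{Ascending segments}
\begin{lemma}[Prefixes and totals in a field]\label{lem:row}
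Fix $k\ge2$ consecutive positions and put $Q=2^k$. Suppose each row holds values $y_0,\dots,y_{Q-1}$, in order of field. With $k+2$ rotations, every slot obtains both its exclusive prefix within its row and the product of the whole row.
\end{lemma}

\begin{proof}
Measure offsets in units of the lowest bit of the field. \emph{Place} $f$ of a row is the slot $f$ units after its first slot. For $f\ge Q$ this slot serves as scratch space. At each step, the places used by a row are distinct modulo $Q$, so different rows never compete for a slot. Let $c$ range over $0\le c<Q/2$. Terms with indices out of range equal $e$.

First rotate by $1$. Place $2c+1$ forms $P_c=y_{2c}\diamond y_{2c+1}$, and place $2c+2$ forms $S_c=y_{2c+1}\diamond y_{2c+2}$.

Next, for $h=1,2,4,\dots,Q/4$, rotate by $2h$. The odd places send the $P_c$ and the even places send the $S_c$. Update simultaneously
\[
P_c\leftarrow P_{c-h}\diamond P_c,\qquad S_c\leftarrow S_c\diamond S_{c+h}.
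\]
The value $P_c$ stays at place $2c+1$. Before this round, $S_c$ is at place $2c+2h$. The rotation takes it to place $2c+4h$, where $S_{c+h}$ is held, and the new $S_c$ stays there.

After these $k-1$ rounds, $P_c=y_0\diamond\dots\diamond y_{2c+1}$. The values received by place $2c+1$ in these rounds also give it $y_0\diamond\dots\diamond y_{2c-1}$. The value $S_c=y_{2c+1}\diamond\dots\diamond y_{Q-1}$ is at place $2c+Q$.

Rotate by $-Q$ to bring $S_c$ to place $2c$. Then rotate by $1$, sending $S_c$ to place $2c+1$ and $P_{c-1}$ to place $2c$. Places $2c$ and $2c+1$ now both know $y_0\diamond\dots\diamond y_{2c-1}$, $y_{2c}$, and $S_c$. These give the required outputs.\qed
\end{proof}

\subsection{Construction and correctness}
For the slot of index $i$, let $A_d$ be the aggregate of the aligned block of level $d$ containing $i$. Let $F_d$ be the aggregate of the sibling of that block if $i_d=1$, and let $F_d=e$ otherwise. The exclusive prefix is
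\[
F_{m-1}\diamond\dots\diamond F_0,
\]
and $F_d$ depends on $i$ only through its bits at levels $\ge d$.

\paragraph{Forward phase.}
Process the levels in increasing order. We maintain a set of \emph{valid} slots, each of which knows $A_d$ before level $d$. Initially all slots are valid. Validity will be restricted only by lower bounds on the fields of descending segments.

An ascending segment has consecutive levels $d,\dots,d+k-1$, which we process together. The valid slots form a union of its rows. Lemma~\ref{lem:row} gives each valid slot $A_{d+k}$ and $F_{d+k-1}\diamond\dots\diamond F_d$.

A descending segment with $k$ positions is visited from its top position downward, possibly with other segments in between. Measure offsets in units of its lowest bit.
\begin{itemize}
\item At its first level, use the two rotations $\pm2^{k-1}$. Every valid slot obtains the aggregate of its sibling block. No slot becomes invalid.
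\item At the level stored in bit $c<k-1$ of the field, let the valid field values be those in $[y,2^k)$. Rotate by $2^c$ and raise the lower bound to $y+2^c$.
\end{itemize}
In the second case, a slot that remains valid reads from a valid slot in its own row. The two fields differ in bit $c$ and agree in all lower bits. The higher bits of the field store earlier levels. The source therefore lies in the sibling block, as in the sibling-copy lemma of~\cite{BMOY26}. In both cases the receiving slot obtains $F_d$ and $A_{d+1}$.

The lower bound on the field never exceeds $2^{k-2}+\dots+1<2^{k-1}$. So this segment never invalidates a slot whose top field bit is $1$.

\paragraph{Backward phase.}
Let $d_1<\dots<d_g$ be the first levels of the descending segments, and put $d_0=-1$. Let $Z_a$ be the set of slots whose index bits at levels $d_1,\dots,d_a$ all equal $1$. The slots of $Z_{a-1}$ are valid through level $d_a$, and those of $Z_g$ are valid throughout. Put
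\[
E_a=F_{m-1}\diamond\dots\diamond F_{d_a+1}.
\]
The slots of $Z_g$ know $E_g$.

Suppose the slots of $Z_a$ know $E_a$. This value does not depend on bit $d_a$. One rotation by $-2^{\sigma(d_a)}$ therefore gives it to all of $Z_{a-1}$. These slots already know $F_{d_a}\diamond\dots\diamond F_{d_{a-1}+1}$, since no ascending segment straddles a level $d_a$. They thus obtain $E_{a-1}$. After $g$ rotations, every slot knows $E_0$, its exclusive prefix.

\paragraph{Cost.}
An ascending segment with $k$ positions uses $k+2$ rotations. A descending one uses $k+1$ in the forward phase and one in the backward phase. The total is $m+2w(\sigma)$, which completes the proof of Theorem~\ref{thm:main}.

\section{Arbitrary Layouts}\label{sec:generic}

\subsection{Lower bound}
\begin{proof}[of Theorem~\ref{thm:generic}(a)]
Choose $L$ uniformly and put $s=m(m+2)$. Fix offsets $\delta_1,\dots,\delta_{m-1}$, and let $A$ be their set of subset sums, so $|A|\le n/2$. For a fixed slot $p$, a fixed run of $s$ consecutive indices is mapped into $p-A$ with probability at most $2^{-s}$. There are at most $n^{m+1}$ choices of offsets, slot, and run. With probability at least $1-1/n$, none of these events occurs. Fix such a layout.

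Apply Lemma~\ref{lem:tree} to the last output $q=L(\ell-1)$, padding the offsets with zeros if $R<m-1$. If $t(J)\le m$, then $L(I_q(J))\subseteq q-\delta(J)-A$. Hence $|I_q(J)|<s$.

Since $\ell>s$, the root has $t(\emptyset)>m$, so $R\ge m$. Exactly $2^{R-m}$ addresses have $t(J)>m$. Each is the code of at most one index and has $m$ children $J'$ with $t(J')\le m$. Therefore
\[
\ell\le2^{R-m}(ms+1)\le2^{R-m}(m+1)^3.
\]
\qed
\end{proof}

\subsection{A congestion lemma}
The following is a standard type of argument for the maximum load of linear hashing; see~\cite{MV84,ADMPT99}. We prove the form we need.

\begin{lemma}\label{lem:hash}
Let $G$ be a cyclic group whose order is a power of two, and let $\gamma$ be uniform in $G^s$. Let $\mathcal P\subseteq\{0,1\}^s\times G$ with $|\mathcal P|\le|G|$. For every integer $\kappa\ge1$, the probability that at least $2^{\kappa+1}$ pairs $(v,g)\in\mathcal P$ satisfy $v\cdot\gamma=g$ is at most $2^{-\kappa^2}$.
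\end{lemma}

\begin{proof}
Count the ordered $\kappa$-tuples of satisfied pairs whose vectors $v$ are linearly independent modulo $2$. Such vectors have a minor of odd determinant, so their products with $\gamma$ are independent and uniform. The expected count is therefore at most $1$.

Distinct satisfied pairs have distinct vectors. If there are $2^{\kappa+1}$ of them, the count is at least $(2^{\kappa+1}-2^{\kappa-1})^\kappa\ge2^{\kappa^2}$. Apply Markov's inequality.\qed
\end{proof}

\subsection{Construction}
\begin{proof}[of Theorem~\ref{thm:generic}(b)]
Set
\[
\kappa=\lceil\sqrt m\rceil+1,\qquad B=2^{\kappa+1},\qquad k=2\kappa+2+2\lceil\log(m+1)\rceil.
\]
For large $m$, we have $k\le3\sqrt m$ and $(m+1)n2^{-\kappa^2}<1$. Put $W=2^k$, $M=m-k$, and $N=2^M$. Then $\ell\le N$.

View slot $Wc+b$, with $0\le b<W$, as \emph{lane} $b$ of \emph{column} $c\in\Z_N$. A rotation by $W\delta$ shifts every lane by $\delta$ columns. Three operations can be done inside all columns at once with $O(k)$ rotations. These are an arbitrary permutation of each column, by a Bene\v{s} network~\cite{Ben64,GHS12}; a broadcast; and ordered products over disjoint runs of lanes, by recursive doubling.

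\emph{Step 1: spread the items.} Choose $\gamma$ uniformly in $\Z_N^k$, and shift lane $b$ by $\sum_h b_h\gamma_h$ columns. This takes $k$ rotations and can be undone with $k$ more. An item in lane $b$ of column $c$ lands in column $c^*$ exactly when $b\cdot\gamma=c^*-c$, where $b$ is read as a bit vector. By Lemma~\ref{lem:hash} and a union bound, some $\gamma$ leaves fewer than $B$ items in every column. Fix it, and let $c_i$ be the new column of item $i$.

\emph{Step 2: choose walks.} Let $G_t=2^{M-t}\Z_N$ be the subgroup of order $2^t$. Choose $\delta_t$ uniformly in $G_t\setminus G_{t-1}$, independently for $1\le t\le M$. The subset sums of $\delta_{t+1},\dots,\delta_M$ represent each coset of $G_t$ exactly once.

Put $a=\lceil\log\ell\rceil$ and $t_0=M-a$, and pad the sequence to length $2^a$ with identities. Let $h_i=\rev_a(i)$ be the $a$-bit reversal of $i$. For $t\ge t_0$, the coset $h_i+G_t$ corresponds to the aligned block of level $t-t_0$ containing $i$. For each item $i<\ell$ there is a unique sequence of columns $p_i(t_0),\dots,p_i(M)$ with
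\[
p_i(M)=c_i,\qquad p_i(t)\in h_i+G_t,\qquad p_i(t)-p_i(t-1)\in\{0,\delta_t\}.
\]
We call it the \emph{walk} of $i$.

Fix a time $t\ge t_0$ and a column $p$. At most $|G_t|$ items have $p\in h_i+G_t$. Condition on the cosets $\delta_{t'}+G_t$ for $t'>t$. Write $\delta_{t'}=\delta^0_{t'}+\gamma'_{t'}$, where the $\gamma'_{t'}$ are independent and uniform in $G_t$.

For each of these items, there is a unique $v\in\{0,1\}^{M-t}$ such that
\[
g=c_i-p-v\cdot\delta^0\in G_t.
\]
The pair $(v,g)$ determines $c_i$, and $p_i(t)=p$ holds exactly when $v\cdot\gamma'=g$. By Lemma~\ref{lem:hash}, except with probability $2^{-\kappa^2}$, the walks at $p$ at time $t$ end in fewer than $B$ columns. There are then fewer than $B^2$ such walks.

By a union bound, we can fix offsets for which this holds for all $t$ and $p$. Color the items greedily with $\chi=(M+1)B^2$ colors so that walks of the same color never share a column at the same time. Note that $a\chi\le W$.

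\emph{Step 3: gather.} Inside each column, move every item to the lane given by its color. Run all walks backward, using $a$ rotations. Item $i$ is now the only item in the columns of $h_i+G_{t_0}$. Broadcast it within its column. The rotations $W\delta_1,\dots,W\delta_{t_0}$ then copy it to every slot of those columns.

\emph{Step 4: aggregate and deliver.} Label $a\chi$ of the lanes by pairs $(t',\theta)$, where $t_0<t'\le M$ and $\theta$ is a color. Perform the rotations $W\delta_t$ for $t=t_0+1,\dots,M$.

Through round $t'$, lane $(t',\theta)$ runs the replicated aggregate computation of~\cite{BMOY26}. Before round $t$, every column of a coset of $G_{t-1}$ holds the aggregate of the corresponding block. Adding $\delta_t$ exchanges the two cosets of $G_{t-1}$ inside each coset of $G_t$. So after round $t$, each column knows the aggregates of both halves of its next block.

After round $t'$, consider an item $i$ of color $\theta$. Lane $(t',\theta)$ of column $p_i(t')$ selects the aggregate of the lower half if bit $t'-t_0-1$ of $i$ is $1$, and selects $e$ otherwise. This is the factor $F_{t'-t_0-1}$ of the exclusive prefix of $i$. In the remaining rounds, the lane carries this factor along the walk of $i$. The coloring prevents collisions.

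\emph{Step 5: finish.} Column $c_i$ now holds all $a$ factors of item $i$. Permute each column so that the factors of each item are consecutive and in the correct order. Multiply them, move each result to the original lane of its item, and undo Step~1.

The total number of rotations is $a+t_0+(M-t_0)+O(k)\le m+\log\ell+O(\sqrt m)$.\qed
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Parallel prefix computation}
Ladner and Fischer~\cite{LF80} study the size and depth of prefix circuits. The doubling step in Lemma~\ref{lem:row} is the classical one~\cite{HS86}. E\u{g}ecio\u{g}lu and Srinivasan~\cite{ES93} give asymptotically optimal prefix algorithms on meshes. Tr\"aff~\cite{Tra26} studies exclusive scans in message-passing systems. In our setting, the placement of the items is prescribed, and all slots must use the same displacement in each round.

The circuit model, the dependency count, and the replicated-aggregate technique are due to Bkakria et al.~\cite{BMOY26}. Lemma~\ref{lem:tree} refines their subset-sum description of paths by retaining the order of the factors. The comparison of two outputs in Section~\ref{sec:lower} is what makes the bound depend on the layout. Intervals that survive a reordering are known in combinatorics as common intervals~\cite{UY00}.

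\subsection{Packed homomorphic routing}
Gentry, Halevi, and Smart~\cite{GHS12} realize arbitrary slot permutations by Bene\v{s} networks. Ma et al.~\cite{MFG24} give cheaper decompositions of structured permutations, including matrix transposition. Barcau, Pa\c{s}ol, and \c{T}urca\c{s}~\cite{BPT26} compare contiguous and subgroup packings through the number of displacements in a direct sum of masked rotations. They state that their result does not bound composed circuits. Our bounds concern ordered products and allow arbitrary composition of the operations in the model.

\section{Conclusion}\label{sec:conclusion}

In the packed monoid model, the overhead of a bit-permutation layout is governed by its number of segments. Bit reversal is cheap because it is a single descending segment, while other regular layouts have overhead proportional to $m$. For arbitrary layouts of $\ell$ items with $(m+1)^3\le\ell\le2^{-3\sqrt m}n$, the worst-case and typical costs are both $m+\log\ell\pm O(\sqrt m)$.

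Three questions remain open. The first is the exact leading constant for particular layouts, such as radix-$4$ digit reversal and Morton order. The second is the worst-case constant at full occupancy. The third is whether a linear overhead persists for commutative scans, where the transmitted values need not represent intervals.

\begin{thebibliography}{99}

\bibitem{ADMPT99}
N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, and G. Tardos.
Linear hash functions.
\emph{Journal of the ACM} 46(5), 1999.

\bibitem{BPT26}
M. Barcau, V. Pa\c{s}ol, and G. C. \c{T}urca\c{s}.
Subgroup packing for batched PASTA transciphering.
arXiv:2609.12624, 2026.

\bibitem{Ben64}
V. E. Bene\v{s}.
Optimal rearrangeable multistage connecting networks.
\emph{Bell System Technical Journal} 43(4), 1964.

\bibitem{BMOY26}
A. Bkakria, M.-D. Mbodj, M. Omar, and R. Yaich.
Rotation-optimal noncommutative prefix scans in bit-reversed homomorphic layouts.
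arXiv:2607.03631, 2026.

\bibitem{CPL26}
G. Cha, D. Park, and J.-W. Lee.
Improved radix-based approximate homomorphic encryption for large integers via lightweight bootstrapped digit carry.
2026.

\bibitem{CKKS17}
J. H. Cheon, A. Kim, M. Kim, and Y. Song.
Homomorphic encryption for arithmetic of approximate numbers.
ASIACRYPT 2017.

\bibitem{ES93}
\"O. E\u{g}ecio\u{g}lu and A. Srinivasan.
Optimal parallel prefix on mesh architectures.
\emph{Parallel Algorithms and Applications} 1:191--209, 1993.

\bibitem{GHS12}
C. Gentry, S. Halevi, and N. P. Smart.
Fully homomorphic encryption with polylog overhead.
EUROCRYPT 2012.

\bibitem{HS86}
W. D. Hillis and G. L. Steele.
Data parallel algorithms.
\emph{Communications of the ACM} 29(12), 1986.

\bibitem{LF80}
R. E. Ladner and M. J. Fischer.
Parallel prefix computation.
\emph{Journal of the ACM} 27(4), 1980.

\bibitem{MFG24}
X. Ma, J. Fang, C. Ge, D. H. Duong, Y. Jiang, Y. Li, W. Susilo, and L. Cui.
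New permutation decomposition techniques for efficient homomorphic permutation.
arXiv:2410.21840, 2024.

\bibitem{MV84}
K. Mehlhorn and U. Vishkin.
Randomized and deterministic simulations of PRAMs by parallel machines with restricted granularity of parallel memories.
\emph{Acta Informatica} 21, 1984.

\bibitem{Tra26}
J. L. Tr\"aff.
Two efficient message-passing exclusive scan algorithms.
arXiv:2604.25667, 2026.

\bibitem{UY00}
T. Uno and M. Yagiura.
Fast algorithms to enumerate all common intervals of two permutations.
\emph{Algorithmica} 26(2), 2000.

\end{thebibliography}
\end{document}
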